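\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bdd}{\textup{RS-BDD}}
\newcommand{\mss}{\textup{MSS}}

\title{NP-Completeness of Reed-Solomon Decoding at Gap $\Omega(N/\log^3N)$\\
over Extension Fields, and Universal Prouhet-Tarry-Escott Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Reed-Solomon code of length $N$ and dimension $K$ has covering radius $N-K$. How far below this radius does decoding remain NP-hard? Gandikota, Ghazi and Grigorescu reached a gap of order $\log N/\log\log N$, and Wan and Zhang recently reached $N^{\alpha}$ for $\alpha<1/2$. Both results use fields of superpolynomial size.

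We prove that, at every fixed rational rate, it is NP-complete under \emph{deterministic} many-one reductions to decide whether a word is within distance $N-K-cN/\log^3N$ of the code, for a constant $c>0$. The fields are extension fields of size polynomial in $N$. Their characteristic can be taken larger than $N$, or equal to any fixed prime. The hard code is explicit and depends only on $N$, so the hardness survives preprocessing. In characteristic larger than $N$, the gap is optimal up to a factor $O(\log^2N)$ unless NP has subexponential-time algorithms. In fixed characteristic, deterministic quasipolynomial-time reductions reach the gap $N/(\log N)^{\delta}$ for every $\delta>0$. Prime fields are not covered.

The main tool is an explicit \emph{universal} Prouhet-Tarry-Escott system over suitable finite fields of size polynomial in $d$. This is one list of $O(d\log^3d)$ pairs from which every vector of $d$ moments can be obtained by choosing one element of each pair. Arguments that apply the Weil bound to a whole field need about $d^2$ elements. We get past this with the reverse Minkowski theorem in large characteristic, and with a group algebra in fixed characteristic.
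\end{abstract}

\tableofcontents

\section{Introduction}

Let $A$ be a set of $N$ elements of a finite field $\F$. The Reed-Solomon code $RS_{A,K}$ consists of the evaluation vectors on $A$ of the polynomials of degree less than $K$. By interpolation, every word of $\F^A$ agrees with some codeword in $K$ positions. The complexity of decoding is therefore naturally measured by the number $d$ of additional agreements that we ask for. We call $d$ the \emph{gap}.

\begin{itemize}
\item[] {\bf Problem} \emph{Bounded Distance Decoding of Reed-Solomon codes with gap $d$} ($\bdd(d)$)
\item[] {\bf Input} A set $A\subseteq\F$ of size $N$, a word $y\in\F^A$, and an integer $1\le K<N$
\item[] {\bf Goal} Decide whether some polynomial of degree less than $K$ agrees with $y$ on at least $K+d$ points of $A$, that is, whether $y$ is within distance $N-K-d$ of $RS_{A,K}$
\end{itemize}

Guruswami and Vardy \cite{GV} proved NP-hardness for $d=1$ and asked about larger gaps. Gandikota, Ghazi and Grigorescu \cite{GGG} reached $d=\Theta(\log N/\log\log N)$ through a connection with the Prouhet-Tarry-Escott (PTE) problem on equal sums of like powers. They also asked for hardness over smaller fields and for hardness with preprocessing. The largest gap in the literature is $d=\lfloor N^{\alpha}\rfloor$ for fixed $\alpha<1/2$, due to Wan and Zhang \cite{WZ}. Their fields are extension fields of size $2^{N^{\Omega(1)}}$, and they leave polynomial field size open.

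On the algorithmic side, the Johnson radius \cite{GS} is no longer the limit. In large characteristic, every gap $d=\Omega(N)$ can now be handled in polynomial time \cite{BCPZZ,Jer,HKS}. The transition from hard to easy thus lies somewhere between $\sqrt N$ and $N$. In this paper we show that NP-hardness persists up to $N/\mathrm{polylog}\,N$, and that in large characteristic it ends there, under a standard assumption.

\subsection{Contributions}

Logarithms are in base $2$ unless a base is shown.

\begin{theorem}\label{thm:main}
Fix a rational $\rho\in(0,1)$, a real $\varepsilon\in(0,1)$, and one of the following two classes of fields:
\begin{enumerate}
\item[(i)] the fields $\F_{p^6}$, where $p$ is a prime larger than the block length $N$;
\item[(ii)] the finite fields of one fixed characteristic $p$.
\end{enumerate}
There is $c>0$ with the following property. Let $d=d(N)$ be an integer computable in time $N^{O(1)}$, with
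\[
N^{\varepsilon}\le d\le cN/\log^3N\qquad\text{for all large }N.
\]
Then $\bdd(d)$ is NP-complete under deterministic polynomial-time many-one reductions, for codes of dimension $K=\lfloor\rho N\rfloor$ over fields of size $N^{O(1)}$ in the chosen class. The field and the evaluation set produced by the reduction depend only on $N$.
\end{theorem}

By the last sentence, there is one explicit sequence of codes that has no polynomial-size decoding circuits at this radius unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. So, for extension fields, a single reduction gives a larger gap, smaller fields, and hardness with preprocessing. In fixed characteristic a slower reduction goes further.

\begin{theorem}\label{thm:quasi}
Fix a prime $p$, a rational $\rho\in(0,1)$ and $\delta\in(0,1)$. Unless NP has deterministic quasipolynomial-time algorithms, no such algorithm solves $\bdd(d)$ on all instances with $K=\rho N$ and $d\ge N/(\log N)^{\delta}$ over fields of characteristic $p$ and size at most $N^8$.
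\end{theorem}

To see how sharp Theorem~\ref{thm:main} is, we need the recent decoding algorithms with a running time that is uniform in the gap. Section~\ref{sec:algo} derives the following bound by the method of \cite{BCPZZ,Jer}.

\begin{theorem}\label{thm:algo}
Over finite fields of characteristic larger than $N$, the problem $\bdd(d)$ can be solved deterministically with $N^{2^{O(N/d)}}$ field operations, for all $K$ and all $1\le d\le N$.
\end{theorem}

For $d=\omega(N/\log N)$ this is $2^{N^{o(1)}}$. Hence, unless $\mathrm{NP}\subseteq\bigcap_{\eta>0}\mathrm{DTIME}(2^{n^{\eta}})$, the gap in Theorem~\ref{thm:main}(i) cannot be increased by a factor $\omega(\log^2N)$. We prove no such limit in fixed characteristic.

In large characteristic our reduction passes through the following problem from \cite{GGG}.

\begin{itemize}
\item[] {\bf Problem} \emph{Moments Subset Sum} ($\mss(d)$)
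\item[] {\bf Input} A set $A\subseteq\F$ of size $N$, an integer $k$, and $m_1,\dots,m_d\in\F$
\item[] {\bf Goal} Decide whether some $S\subseteq A$ with $|S|=k$ has $\sum_{a\in S}a^j=m_j$ for all $1\le j\le d$
\end{itemize}

\begin{theorem}\label{thm:mss}
For the fields and the functions $d$ of Theorem~\ref{thm:main}(i), the problem $\mss(d)$ with $k=\lfloor\rho N\rfloor+d$ is NP-complete.
\end{theorem}

The obstacle identified in \cite{GGG} is the size of explicit solutions to inhomogeneous PTE systems. We construct, over finite fields, one small object that serves all right-hand sides at once. For a finite field $\E$, let $\Lambda_d(\E)$ be the multiplicative group of polynomials with constant term $1$, modulo $t^{d+1}$. For a finite set $S$, write $P_S(t)=\prod_{a\in S}(1-at)$.

\begin{definition}\label{def:univ}
A \emph{universal PTE system} of degree $d$ and size $s$ over $\E$ is a list of pairs $(x_1,y_1),\dots,(x_s,y_s)$, made of $2s$ distinct nonzero elements of $\E$, such that every element of $\Lambda_d(\E)$ equals $P_S$ for some \emph{transversal} $S$, that is, a set containing exactly one element of each pair.
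\end{definition}

In characteristic larger than $d$, Newton's identities turn this into the statement that the first $d$ moments of transversals take every value in $\E^d$. If the characteristic is also odd, then every system $\sum_ix_i^j-\sum_iy_i^j=z_j$ $(1\le j\le d)$ becomes true after exchanging $x_i$ and $y_i$ for suitable $i$. Counting shows that $s\ge d\log|\E|$. We come within two logarithmic factors of this bound.

\begin{theorem}\label{thm:univ}
In each of the following cases, a universal PTE system of degree $d$ over $\E$ can be computed deterministically in time $|\E|^{O(1)}$.
\begin{enumerate}
\item[(a)] Let $p$ be an odd prime, let $r\ge5$ be a prime with $r\ge2d\log p$, and put $\kappa=\lceil300(\log r+2)^2\rceil$. Suppose that either $\E=\F_p$ and $r\mid p-1$, or $\E=\F_{p^2}$ and $r\mid p+1$. Suppose also that $|\E|>2\kappa r$. The size of the system is $\kappa r$.
\item[(b)] Let $\E=\F_{p^e}$ for any prime $p$, and put $s_0=ped\,(1+\lfloor\log_pd\rfloor)(1+\lfloor\log(ped^2)\rfloor)$. Suppose that $|\E|\ge\max(16d^2,\,6s_0+2)$. The size of the system is at most $s_0$.
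\end{enumerate}
\end{theorem}

We do not know how to find the transversal for a given target efficiently, and the reduction does not need to. The theorem says nothing about the PTE problem over the integers.

\subsection{Proof Overview}

\paragraph{The reduction.}
We work in a cubic extension $\F$ of $\E$, with roots of unity $\omega_1,\omega_2,\omega_3$ of coprime orders $r_1,r_2,r_3$. A triple $(x,y,z)$ of a 3-Dimensional Matching instance becomes the element $\theta\omega_1^x\omega_2^y\omega_3^z$. If $r_2r_3$ divides $j$, then the $j$-th moment of a set of triples depends only on how often each first coordinate occurs. The same holds for the other two coordinates. These special moments together say that the set is a matching.

All other moments must be neutralized. We place a copy of a universal PTE system on each of the three lines $\omega_i\E$. The auxiliary elements can then add to the $j$-th moment exactly the vectors of $\omega_1^j\E+\omega_2^j\E+\omega_3^j\E$. For a special $j$, two of these lines coincide, so the sum is a proper subspace and some information survives. For every other $j$ the sum is all of $\F$. The block length is then determined by the size of the universal system.

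\paragraph{Universal systems in large characteristic.}
Take the group $\mu_r$ of $r$-th roots of unity, where $r$ is a prime of order $d\log p$. The characters of $\E^d$, evaluated along $\mu_r$, form a lattice in $\mathbb R^r$ that is invariant under cyclic shifts. Since $r$ is prime, the shift has only four invariant rational subspaces, and this forces the lattice to have no dense sublattice. The reverse Minkowski theorem then shows that the moments would be nearly uniform if each element of $\mu_r$ could be used $O(\log^2r)$ times. Evaluation points cannot be repeated. But different cosets of $\mu_r$ give the same lattice up to a relabelling of the characters, and the inequality of arithmetic and geometric means shows that distinct cosets do at least as well as repetitions.

\paragraph{Universal systems in fixed characteristic.}
Here $G=\Lambda_d(\E)$ is a $p$-group. Its exponent is large, but few of its cyclic factors have large order. We build a nonzero product $\prod(1-g_i)$ in the group algebra $\F_p[G]$, and push it in logarithmically many rounds until it is a multiple of $\sum_{g\in G}g$. Then every element of $G$ is a subproduct of the $g_i$. The pairs needed for this are found by Gaussian elimination.

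\subsection{Related Work}

The passage from moments to decoding, and the use of PTE gadgets to neutralize moments, are due to \cite{GGG}. The closest work is that of Wan and Zhang \cite{WZ}, and two ideas of theirs appear here. It is enough for a completing subset to exist inside a universal pool, and soundness can come from a proper subspace of an extension field. They store the whole instance in the first moment, which forces a large field, and their pool comes from a whole field with more than $d^2$ elements, which forces $\alpha<1/2$. Reductions from 3-Dimensional Matching, and hardness with preprocessing for $d=1$, go back to \cite{GV}.

Existence theorems for subsets with prescribed moments have been proved with the bounds of Weil and Deligne; see \cite{CW,GGG,LMRW,GPP,WZ}. These need $d$ to be below the square root of the field size. Cheng and Wan \cite{CW} used such a theorem to reduce discrete logarithms to decoding. Lattices defined by moment equations appear in \cite{BP}. Recent lower bounds on list sizes include \cite{AGG,Zhu}.

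Our proof of Theorem~\ref{thm:univ} borrows from the work of Alon, Linial and Meshulam on additive bases \cite{ALM}, both for comparing different generating sets with repeated copies of one, and for working in rounds. The group algebra method is due to Olson \cite{Ols}. The uniqueness argument for densest sublattices is due to Stuhler and Grayson \cite{Stu,Gra}.

\section{Preliminaries}

The following lemma is a variant of the reduction in \cite{GGG}.

\begin{lemma}\label{lem:bdd}
Let $A\subseteq\F$, let $k=K+d$, and let $\tau=1+\tau_1t+\dots+\tau_dt^d$. Put $W(X)=X^k+\sum_{i=1}^d\tau_iX^{k-i}$ and $y_a=-W(a)$. Then $(A,y,K)$ is a yes-instance of $\bdd(d)$ if and only if $P_S\equiv\tau\pmod{t^{d+1}}$ for some $S\subseteq A$ of size $k$.
\end{lemma}

\begin{proof}
If $\deg f<K$, then $W+f$ is monic of degree $k$. So $f$ agrees with $y$ on $k$ points exactly when $W+f=\prod_{a\in S}(X-a)$ for a $k$-subset $S$ of $A$. Given $S$, such an $f$ exists exactly when the $d+1$ leading coefficients of the product are those of $W$.
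\end{proof}

In characteristic larger than $d$, two sets satisfy $P_S\equiv P_{S'}\pmod{t^{d+1}}$ exactly when they have the same first $d$ moments. There the lemma reduces $\mss(d)$ to $\bdd(d)$.

We use a form of 3-Dimensional Matching in which the triples are fixed in advance. Given $D_1,D_2,D_3\subseteq[m]$, call a set $M\subseteq[m]^3$ an \emph{exact cover} if, for each $i$, every element of $D_i$ occurs exactly once as an $i$-th coordinate in $M$, and no other element occurs as one.

\begin{lemma}\label{lem:3dm}
Let $m=n+2n^3$. There is a set $T=T_n\subseteq[m]^3$ of $5n^3$ triples, computable in time $n^{O(1)}$, for which the following problem is NP-hard. Given $n$ and sets $D_1,D_2,D_3\subseteq[m]$ of the same size $h$, decide whether $T$ contains an exact cover.
\end{lemma}

\begin{proof}
For each $e=(x,y,z)\in[n]^3$ add private vertices $a_1,a_2$ to the first side, $b_1,b_2$ to the second, and $c_1,c_2$ to the third. Put into $T$ the triples
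\[
(x,b_1,c_2),\ (a_2,y,c_1),\ (a_1,b_2,z)\qquad\text{and}\qquad(a_1,b_1,c_1),\ (a_2,b_2,c_2).
\]
Each of the last two triples meets each of the first three. So the six private vertices can be covered exactly in two ways only: by the first three triples, which also cover $x,y,z$, or by the last two. Given an instance $T'\subseteq[n]^3$ of 3-Dimensional Matching \cite{Karp}, let $D_i$ consist of $[n]$ and the private vertices on side $i$ of the triples in $T'$. The gadgets of triples outside $T'$ cannot be used. Exact covers therefore correspond to perfect matchings in $T'$.
\end{proof}

We recall three published results. Sublattices may have any rank, and $\det\{0\}=1$.

\begin{theorem}[Regev and Stephens-Davidowitz \cite{RSD}]\label{thm:rm}
Let $\cL\subset\mathbb R^r$ be a lattice all of whose sublattices have determinant at least $1$. Then $\sum_{v\in\cL}\exp(-\pi\sigma^2\|v\|^2)\le3/2$ for $\sigma=10(\log r+2)$.
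\end{theorem}

\begin{theorem}[Linnik \cite{Lin}]\label{thm:linnik}
There is an absolute constant $C_0$ such that every reduced residue class modulo $Q\ge2$ contains a prime at most $Q^{C_0}$.
\end{theorem}

\begin{theorem}[Weil; see {\cite[Theorem 5.38]{LN}}]\label{thm:weil}
Let $\E$ have characteristic $p$, and let $\Tr$ be the trace to $\F_p$. If $g\in\E[X]$ has degree prime to $p$, then $|\sum_{b\in\E}\exp(2\pi i\Tr g(b)/p)|\le(\deg g-1)\sqrt{|\E|}$.
\end{theorem}

\section{Reduction from 3-Dimensional Matching to $\mss(d)$}\label{sec:red}

Start from an instance of Lemma~\ref{lem:3dm}, with $n$ large. Put $N=n^{\lceil70/\varepsilon\rceil}$, $d=d(N)$, $K=\lfloor\rho N\rfloor$ and $k=K+d$. Thus $d\ge n^{70}$. We will choose, depending only on $N$, a prime power $q$ and integers $r_1,r_2,r_3$. Write $R=r_1r_2r_3$, $\E=\F_{q^2}$ and $\F=\F_{q^6}$. The choice will have these properties.
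\begin{description}
\item[Property (1):] $N<q\le N^{O(1)}$ and $3R\le d$.
\item[Property (2):] The $r_i$ are pairwise coprime and at least $m$. Also $R\mid q^3+1$ and $\gcd(R,q+1)=1$.
\item[Property (3):] A universal PTE system of degree $d$ and size $s=O(d\log^3N)$ over $\E$ can be computed in time $N^{O(1)}$.
\end{description}
Since $\F$ has polynomial size, we can construct it, and find a generator $\theta$ of $\F^*$, by exhaustive search. Let $\omega_i\in\F^*$ have order $r_i$, and let $\mu_R$ be the group of $R$-th roots of unity. Part (c) of the next lemma is a classical fact about arcs in planes of square order \cite{FHT}.

\begin{lemma}\label{lem:frame}
(a) $\theta^R\notin\E$. (b) $\mu_R\cap\E=\{1\}$. (c) Any three distinct elements of $\mu_R$ form a basis of $\F$ over $\E$.
\end{lemma}

\begin{proof}
Part (a) holds because $R<q<[\F^*:\E^*]$. An element of $\mu_R\cap\E$ has order dividing both $R$ and $\gcd(q^3+1,q^2-1)=q+1$, which gives (b).

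For (c), divide by one of the elements, so that they are $1,\alpha,\beta$. By (b), $\alpha$ has degree $3$ over $\E$. A dependence would read $\beta=a+b\alpha$ with $a,b\in\E$, and (b) forces $ab\ne0$. Raising to the power $q^3$ gives $\beta^{-1}=a^q+b^q\alpha^{-1}$. Hence $\alpha=(a+b\alpha)(a^q\alpha+b^q)$. This is a quadratic equation for $\alpha$ over $\E$ with leading coefficient $a^qb\ne0$, a contradiction.
\end{proof}

\paragraph{The instance.}
Regard the $i$-th copy of $[m]$ as a subset of $\Z/r_i\Z$. For $e=(e_1,e_2,e_3)\in[m]^3$ put
\[
u_e=\theta\,\omega_1^{e_1}\omega_2^{e_2}\omega_3^{e_3}.
\]
Let $B\subseteq\E^*$ be the set of $2s$ elements of the universal system. The set $A$ consists of
\begin{itemize}
\item the elements $u_e$ for $e\in T$;
\item the auxiliary elements $\omega_1B\cup\omega_2B\cup\omega_3B$;
\item $N-|T|-6s$ further elements of $\omega_1\E^*$, which we call \emph{fillers}.
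\end{itemize}
The $u_e$ are distinct because the $r_i$ are coprime. They lie on none of the lines $\omega_i\E^*$ by Lemma~\ref{lem:frame}(a), and these lines are disjoint by Lemma~\ref{lem:frame}(b). If $c$ is small enough, then $|T|$, $d$ and $s$ are all at most $\min(\rho,1-\rho)N/10$. Since $h\le m\le|T|$, it follows that
\begin{equation}\label{eq:fill}
0\le k-h-3s\le N-|T|-6s.
\end{equation}
There is room for the fillers because $|\E^*|\ge N$. So $|A|=N$, and $A$ depends only on $N$.

The input enters only through the target. Let $M_0\subseteq[m]^3$ be any exact cover of $D_1,D_2,D_3$, \emph{not} necessarily contained in $T$. One is obtained by listing the three sets in increasing order. Put
\[
m_j=\sum_{e\in M_0}u_e^j\quad(1\le j\le d),\qquad \tau=\prod_{e\in M_0}(1-u_et)\bmod t^{d+1}.
\]

\begin{lemma}[Main]\label{lem:main}
Suppose that $q$ is prime. Then $T$ contains an exact cover if and only if some $S\subseteq A$ of size $k$ satisfies $\sum_{a\in S}a^j=m_j$ for all $1\le j\le d$.
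\end{lemma}

\begin{proof}
Let $V_j=\omega_1^j\E+\omega_2^j\E+\omega_3^j\E$. It contains the $j$-th power of every auxiliary element and every filler. Call $j$ \emph{special} if it is a multiple of $R/r_i$ for some $i$. In that case
\begin{equation}\label{eq:special}
u_e^j=\theta^j\omega_i^{je_i}\qquad\text{and}\qquad V_j=\E+\omega_i^j\E\ne\F.
\end{equation}
If $j$ is not special, at most one $r_i$ divides $j$. Then $\omega_1^j,\omega_2^j,\omega_3^j$ are distinct, and $V_j=\F$ by Lemma~\ref{lem:frame}(c).

\emph{Completeness.} Let $M\subseteq T$ be an exact cover, so $|M|=h$. Let $S_0$ consist of the $u_e$ with $e\in M$ and any $k-h-3s$ fillers, which \eqref{eq:fill} allows. For special $j$, \eqref{eq:special} gives $\sum_{e\in M}u_e^j=m_j$. So for every $j$ the residual $m_j-\sum_{a\in S_0}a^j$ lies in $V_j$. Write it as $\sum_{i=1}^3\omega_i^jz_{i,j}$ with $z_{i,j}\in\E$. By universality, for each $i$ there is a transversal $B_i\subseteq B$ with moments $z_{i,1},\dots,z_{i,d}$. Then $S=S_0\cup\omega_1B_1\cup\omega_2B_2\cup\omega_3B_3$ has size $k$ and the required moments.

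\emph{Soundness.} Suppose that $S$ has the required moments, and let $M=\{e\in T:u_e\in S\}$. Fix $i$. For $x\in\Z/r_i\Z$ let
\[
\Delta(x)=|\{e\in M:e_i=x\}|-\mathbf 1[x\in D_i],\qquad\text{and let}\qquad\widehat\Delta(j)=\sum_x\Delta(x)\,\omega_i^{jx}.
\]
Let $j\le R$ be a positive multiple of $R/r_i$. Both $\widehat\Delta(j)$ and $V_j$ are unchanged when $R$ is added to $j$. By \eqref{eq:special}, the moment equations of orders $j$, $j+R$ and $j+2R$ give
\[
\theta^{j}\widehat\Delta(j),\quad\theta^{j+R}\widehat\Delta(j),\quad\theta^{j+2R}\widehat\Delta(j)\ \in\ V_j.
\]
By Lemma~\ref{lem:frame}(a), the elements $1,\theta^R,\theta^{2R}$ form a basis of $\F$ over $\E$. Since $V_j\ne\F$, we must have $\widehat\Delta(j)=0$. These $j$ run through all residues modulo $r_i$. By Fourier inversion, every $\Delta(x)$ is divisible by $q$. But $|\Delta(x)|\le|T|<q$, so $\Delta=0$. This holds for each $i$, so $M$ is an exact cover.
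\end{proof}

\subsection{Verifying Properties (1), (2), (3) in large characteristic}

\begin{proof}[Proof of Theorems~\ref{thm:mss} and~\ref{thm:main}(i)]
Let $r_1,r_2,r_3$ be the three smallest primes that are at least $m$ and congruent to $1$ modulo $6$. They are $O(m)$, so $R=O(n^9)$ and $3R\le d$. Choose a residue $g$ modulo $R$ that has order $6$ modulo each $r_i$.

Let $r$ be a prime between $6C_0d\lceil\log N\rceil$ and twice that number, where we take $C_0$ to be an integer. Then $R<r\le N$. Let $b$ be least with $2^br>N+1$. The modulus $2^brR$ is at most $N^3$. By Theorem~\ref{thm:linnik}, we can find a prime $p\le N^{3C_0}$ with
\[
p\equiv g\pmod R,\qquad p\equiv-1\pmod{2^br}.
\]
Take $q=p$. The second congruence gives $p>N$, so Property (1) holds. The first gives $p^3\equiv-1$ and $p\not\equiv-1$ modulo each $r_i$, which is Property (2). Finally, $r\mid p+1$ and $r\ge2d\log p$. Also $\kappa r=O(d\log^3N)=O(N)$, so $|\E|>N^2>2\kappa r$. Theorem~\ref{thm:univ}(a) now gives Property (3).

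Hardness follows from Lemmas~\ref{lem:3dm}, \ref{lem:main} and~\ref{lem:bdd}. Both problems are in NP, with a subset or a polynomial as the witness.
\end{proof}

\section{Universal PTE Systems in Large Characteristic}\label{sec:large}

We prove Theorem~\ref{thm:univ}(a). The hypotheses give $2d<r\le p+1$, so $d<p$ and we may work with moments. Let $\gamma$ generate $\E^*$. The system consists of the $\kappa r$ pairs
\begin{equation}\label{eq:pairs}
(\gamma^{2i+1}\zeta,\ \gamma^{2i}\zeta),\qquad 0\le i<\kappa,\quad\zeta\in\mu_r.
\end{equation}
Their entries are distinct because $\mu_r$ has index at least $2\kappa$ in $\E^*$.

Let $\cP$ be the space of polynomials $g=\sum_{j=1}^dg_jX^j$ over $\E$, and let $\Tr$ be the trace from $\E$ to $\F_p$. Define the lattice
\[
\cL=\Big\{v\in\tfrac1p\Z^{\mu_r}:\ \text{for some }g\in\cP,\ \ pv_\zeta\equiv\Tr g(\zeta)\pmod p\ \text{ for all }\zeta\in\mu_r\Big\}.
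\]
It contains $\Z^r$. It is invariant under the cyclic shifts of the coordinates, since $\cP$ is invariant under $g(X)\mapsto g(\zeta X)$.

If $g\ne0$, then $\Tr g$ is not constant on $\mu_r$. Indeed, $\Tr g(\zeta)$ equals $\sum_jg_j\zeta^j$ when $\E=\F_p$, and equals $\sum_j(g_j\zeta^j+g_j^p\zeta^{-j})$ when $\E=\F_{p^2}$. The exponents $0,\pm1,\dots,\pm d$ are distinct modulo $r$, so the claim follows from the linear independence of characters. In particular,
\begin{equation}\label{eq:index}
\cL/\Z^r\cong\cP,\qquad[\cL:\Z^r]=|\E|^d\le p^{2d}\le2^r.
\end{equation}

\begin{lemma}\label{lem:stable}
Every sublattice of $2\cL$ has determinant at least $1$.
\end{lemma}

\begin{proof}
Suppose not. Only finitely many sublattices have determinant at most $1$, so the least determinant $\delta<1$ is attained. Any two sublattices satisfy
\[
\det(\cM\cap\cM')\det(\cM+\cM')\le\det\cM\,\det\cM'
\]
(see \cite{Stu,Gra}). If $\cM$ and $\cM'$ both have determinant $\delta$, it follows that $\cM+\cM'$ does too. Hence the sum $\cM^*$ of all minimizers is a minimizer, and it is invariant under cyclic shifts. By minimality, $\cM^*=2\cL\cap U$, where $U\subseteq\mathbb Q^r$ is its rational span.

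Since $r$ is prime, $X^r-1$ has exactly two irreducible factors over $\mathbb Q$. So there are only three possibilities for the nonzero invariant subspace $U$.
\begin{itemize}
\item $U$ is the line of constant vectors. Since $\Tr g$ is not constant for $g\ne0$, the constant vectors of $\cL$ are integral. Thus $\det\cM^*=2\sqrt r$.
\item $U$ is the hyperplane of vectors with sum zero. The lattice $\Z^r\cap U$ has determinant $\sqrt r$, and by \eqref{eq:index} it has index at most $2^r$ in $\cL\cap U$. Thus $\det\cM^*\ge2^{r-1}2^{-r}\sqrt r>1$.
\item $U=\mathbb Q^r$. Then $\det\cM^*=2^r|\E|^{-d}\ge1$.
\end{itemize}
Each case contradicts $\delta<1$.
\end{proof}

For $g\in\cP$ put $\phi(g)=\prod_{\zeta\in\mu_r}|\cos(\pi\Tr g(\zeta)/p)|$.

\begin{lemma}\label{lem:sum}
$\sum_{g\ne0}\phi(g)^{\kappa}\le1/2$.
\end{lemma}

\begin{proof}
Let $v(g)\in\cL\cap[-\frac12,\frac12]^r$ represent $g$. By \eqref{eq:index}, the vectors $v(g)$ with $g\ne0$ are distinct and nonzero. We have $\cos(\pi x)\le\exp(-\pi^2x^2/2)$ for $|x|\le\frac12$. With $\sigma=10(\log r+2)$ we have $\kappa\ge3\sigma^2$, and so
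\[
\phi(g)^\kappa\le\exp\big(-\tfrac32\pi^2\sigma^2\|v(g)\|^2\big)\le\exp\big(-\pi\sigma^2\|2v(g)\|^2\big).
\]
Apply Theorem~\ref{thm:rm} to $2\cL$, as Lemma~\ref{lem:stable} allows, and remove the term of the zero vector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}(a)]
Choose a transversal $S$ of \eqref{eq:pairs} uniformly at random, and consider its vector of moments in $\E^d$. The characters of $\E^d$ are indexed by $\cP$, and the character $g$ takes the value $\prod_{a\in S}\exp(2\pi\mathrm i\Tr g(a)/p)$ on this vector. A pair $(x,y)$ contributes to the mean of this value a factor of modulus $|\cos(\pi\Tr(g(x)-g(y))/p)|$. The mean therefore has modulus $\prod_{i<\kappa}\phi(g^{(i)})$, where
\[
g^{(i)}(X)=g(\gamma^{2i+1}X)-g(\gamma^{2i}X)=\sum_{j=1}^dg_j\gamma^{2ij}(\gamma^j-1)X^j.
\]
Since $\gamma^j\ne1$ for $1\le j\le d$, each map $g\mapsto g^{(i)}$ permutes the nonzero elements of $\cP$. The inequality of arithmetic and geometric means and Lemma~\ref{lem:sum} give
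\[
\sum_{g\ne0}\prod_{i<\kappa}\phi(g^{(i)})\le\frac1\kappa\sum_{i<\kappa}\sum_{g\ne0}\phi(g^{(i)})^\kappa=\sum_{g\ne0}\phi(g)^\kappa\le\frac12.
\]
By Fourier inversion, every vector of $\E^d$ occurs with probability at least $\frac12|\E|^{-d}$.
\end{proof}

\section{Universal PTE Systems in Fixed Characteristic}\label{sec:small}

In characteristic $p\le d$, ordinary moments no longer determine $P_S$. The standard remedy is to lift them. For a finite field $\E$, let $\cO_\E$ be its ring of $p$-typical Witt vectors, the unramified extension of $\Z_p$ with residue field $\E$. Let $[a]\in\cO_\E$ be the multiplicative (Teichm\"uller) lift of $a$. Let $J_d=\{1\le j\le d:p\nmid j\}$, and for $j\in J_d$ let $\ell_j$ be the number of $i\ge0$ with $jp^i\le d$. The following is the $p$-typical decomposition of the big Witt vectors \cite{Hes}.

\begin{fact}\label{fact:witt}
There is a group isomorphism $\Lambda_d(\E)\to\prod_{j\in J_d}\cO_\E/p^{\ell_j}\cO_\E$ that sends $1-at$ to $([a]^j)_{j\in J_d}$ for every $a\in\E$.
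\end{fact}

We now prove Theorem~\ref{thm:univ}(b). Let $G=\Lambda_d(\E)$, and associate with a pair $(x,y)$ the element $(1-xt)/(1-yt)$ of $G$. A list of pairs is universal exactly when every element of $G$ is the product of a sublist of the associated elements.

\subsection{The construction}

For $0\le l\le\lfloor\log_pd\rfloor$ put $d_l=\lfloor d/p^l\rfloor$. A \emph{batch of level $l$} is a list of pairs $(x,y)$ whose vectors $(x^j-y^j)_{j\in J_{d_l}}$ span $\E^{J_{d_l}}$ over $\F_p$. A \emph{round} consists of $p^{l+1}$ batches of level $l$, for each $l$. The system consists of $1+\lfloor\log(ped^2)\rfloor$ rounds, with no field element used twice.

We build the batches greedily, adding each time a pair of unused elements that enlarges the span. A batch of level $l$ then has at most $ed_l$ pairs, so the total number of pairs is at most $s_0$.

We check that a suitable pair always exists. If the span is proper, it is annihilated by a nonzero linear functional. This functional sends $(b^j)_j$ to $\Tr g(b)$, for a nonzero polynomial $g$ with exponents in $J_{d_l}$. By Theorem~\ref{thm:weil} and $|\E|\ge16d^2$,
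\[
\Big|\sum_{b\in\E^*}\exp(2\pi\mathrm i\Tr g(b)/p)\Big|\le d\sqrt{|\E|}\le|\E^*|/3.
\]
So $\Tr g$ takes no value on more than two thirds of $\E^*$. At most $2s_0<|\E^*|/3$ elements have been used. Hence two unused elements $x,y$ have $\Tr g(x)\ne\Tr g(y)$, and this pair enlarges the span. The construction takes time $|\E|^{O(1)}$.

\begin{lemma}\label{lem:batch}
The $p^l$-th powers of the elements associated with a batch of level $l$ generate $G^{p^l}$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:witt}, the elements generate $\Lambda_{d_l}(\E)$ modulo $p$-th powers. They therefore generate the $p$-group $\Lambda_{d_l}(\E)$. So every $g\in G$ is a product of these elements and a polynomial congruent to $1$ modulo $t^{d_l+1}$. The $p^l$-th power of that polynomial is trivial in $G$, since $p^l(d_l+1)>d$.
\end{proof}

\subsection{Proof of universality}

For a finite abelian $p$-group $\Gamma\cong\bigoplus_i\Z/n_i\Z$, put $D(\Gamma)=\sum_i(n_i-1)$. We have $\F_p[\Gamma]\cong\F_p[z_1,z_2,\dots]/(z_i^{n_i})$, and the $z_i$ generate the augmentation ideal. So the $(D(\Gamma)+1)$-st power of that ideal is zero. Let $s_l(\Gamma)$ be the number of $i$ with $n_i>p^l$, which is the least number of generators of $\Gamma^{p^l}$. Then
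\begin{equation}\label{eq:dav}
D(\Gamma)=\sum_{l\ge0}(p^{l+1}-p^l)\,s_l(\Gamma).
\end{equation}
The group $G$ has order $p^{ed}$ and exponent at most $p^{1+\lfloor\log_pd\rfloor}\le pd$. Thus $D(G)\le ped^2$, and for quotients of $G$ only the levels $l\le\lfloor\log_pd\rfloor$ occur in \eqref{eq:dav}.

\begin{proof}[Proof of Theorem~\ref{thm:univ}(b)]
Let $I$ be the augmentation ideal of $\F_p[G]$. For $u\ne0$ in $\F_p[G]$, let $\lambda(u)$ be the largest integer with $uI^{\lambda(u)}\ne0$. If $u(1-g)\ne0$, then $\lambda(u(1-g))\le\lambda(u)-1$.

Start with $u=1$, and go through the elements $g$ associated with the pairs, round by round. If $u(1-g)\ne0$, \emph{accept} $g$ and replace $u$ by $u(1-g)$. Otherwise \emph{skip} $g$. This procedure belongs to the analysis only.

Consider one round, which changes $u$ into $u'$ and accepts $a$ elements. Then $a\le\lambda(u)-\lambda(u')$. Let $H$ be the subgroup generated by the elements skipped in this round. Each of them fixed the current value of $u$, and so fixes its multiple $u'$. Thus $u'\F_p[G]$ is a module over $\F_p[G/H]$, and $\lambda(u')\le D(G/H)$.

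Skipped elements are trivial in $G/H$. By Lemma~\ref{lem:batch}, the $p^l$-th powers of the accepted elements of any one batch of level $l$ generate $(G/H)^{p^l}$. Each such batch therefore has at least $s_l(G/H)$ accepted elements. By \eqref{eq:dav},
\[
\lambda(u')\le D(G/H)\le\sum_lp^{l+1}s_l(G/H)\le a\le\lambda(u)-\lambda(u').
\]
So every round at least halves $\lambda$. Initially $\lambda\le D(G)\le ped^2$, and hence $\lambda(u)=0$ at the end.

Now $uI=0$ and $u\ne0$, so $u$ is a nonzero scalar multiple of $\sum_{g\in G}g$. On the other hand, $u$ is the product of $1-g$ over the accepted elements. Expanding this product shows that every element of $G$ is the product of a sublist.
\end{proof}

\section{Reduction over Fields of Fixed Characteristic}\label{sec:fixed}

Fix the prime $p$. We use the set $A$ and the target $\tau$ of Section~\ref{sec:red}.

\subsection{Verifying Properties (1), (2), (3)}

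Let $x$ be the least power of $p^{12}$ that exceeds $m$. With $\Phi_a$ the cyclotomic polynomials, put
\[
r_1=\Phi_6(x),\qquad r_2=\Phi_{30}(x),\qquad r_3=\Phi_{42}(x).
\]
Each $r_i$ is at least $x-1\ge m$. The degrees add up to $22$, so $R=O(n^{66})$. For large $n$ we get
\begin{equation}\label{eq:dlarge}
3pR|T|\le n^{70}\le d.
\end{equation}
Modulo each of $2,3,5,7$, the number $x$ is $0$ or $1$. Since $\Phi_a(0)=\Phi_a(1)=1$ for $a\in\{6,30,42\}$, none of these four primes divides $R$. Hence $x$ has order exactly $a$ modulo every prime factor of $\Phi_a(x)$. In particular the $r_i$ are pairwise coprime.

Let $q=x^b$, where $b$ is the least positive integer with $b\equiv35\pmod{210}$ and $x^b>N$. Then $q\le Nx^{210}$, and Property (1) holds. Each $a\in\{6,30,42\}$ divides $6b$ but not $3b$, so $R\mid q^3+1$. Modulo a prime factor of $\Phi_a(x)$, the order of $q$ is $a/\gcd(a,b)=6$, so $\gcd(R,q+1)=1$. This is Property (2). Finally, $|\E|>N^2$ and $s_0=O(d\log^3N)=O(N)$, so Theorem~\ref{thm:univ}(b) gives Property (3).

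\subsection{Completeness and soundness}

We state soundness with an extra parameter $w$, which equals $1$ in the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:sound}
Let $\F/\E$ be a cubic extension of finite fields of characteristic $p$. Let $r_1,r_2,r_3\ge m$ and $w$ be pairwise coprime, with $w$ dividing $|\E^*|$. Let $\omega_i\in\F^*$ have order $r_i$, and let $\theta\in\F^*$ satisfy $\theta^{Rw}\notin\E$. Define $u_e$ and $M_0$ as in Section~\ref{sec:red}, and let $d\ge3pRw|T|$. Suppose that a set
\[
S\subseteq\{\zeta u_e:\zeta\in\mu_w,\ e\in T\}\cup\omega_1\E^*\cup\omega_2\E^*\cup\omega_3\E^*
\]
satisfies $P_S\equiv\prod_{e\in M_0}\prod_{\zeta\in\mu_w}(1-\zeta u_et)\pmod{t^{d+1}}$. Then $\{e\in T:u_e\in S\}$ is an exact cover.
\end{lemma}

\begin{proof}
The elements $\zeta u_e$ are distinct, and they lie on none of the three lines because $\theta^{Rw}\notin\E$. Fix $i$, and put
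\[
\Delta(\zeta,x)=|\{e\in T:\zeta u_e\in S,\ e_i=x\}|-\mathbf 1[x\in D_i],\qquad\widehat\Delta(j)=\sum_{\zeta,x}\Delta(\zeta,x)[\zeta\omega_i^x]^j\in\cO_\F.
\]
Let $\ell$ be least with $p^\ell>|T|$. Take a residue class modulo $Rw$ that consists of multiples of $R/r_i$. Since $p\nmid Rw$, it contains a positive $j\le2Rw$ with $p\nmid j$. Each $j'\in\{j,\,j+pRw,\,j+2pRw\}$ is prime to $p$ and satisfies $j'p^{\ell-1}\le3pRw|T|\le d$. So $\ell_{j'}\ge\ell$, and Fact~\ref{fact:witt} for $\F$ gives
\[
[\theta]^{j'}\widehat\Delta(j)\in\cO_\E+[\omega_i]^j\cO_\E+p^\ell\cO_\F.
\]
We have $\theta^{pRw}\notin\E$, so the three elements $\theta^{j'}$ form a basis of $\F$ over $\E$. By Nakayama's lemma, their lifts generate $\cO_\F$ over $\cO_\E$. Thus the ideal generated by $\widehat\Delta(j)$ in $\cO_\F/p^\ell\cO_\F$ lies in an $\cO_\E$-module with two generators. Since $\cO_\E$ is a principal ideal domain, this ideal has two generators as an $\cO_\E$-module. But every nonzero ideal is isomorphic to $(\cO_\E/p^a\cO_\E)^3$ for some $a\ge1$, and needs three. Hence $\widehat\Delta(j)\in p^\ell\cO_\F$.

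These $j$ represent all residues modulo $r_iw$, and $\zeta\omega_i^x$ runs once through $\mu_{r_iw}$. Since $p\nmid r_iw$, Fourier inversion shows that $p^\ell$ divides every $\Delta(\zeta,x)$. As $|\Delta(\zeta,x)|\le|T|<p^\ell$, we get $\Delta=0$. Now take $\zeta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:bdd}, we must show that $T$ contains an exact cover if and only if $P_S\equiv\tau$ for some $k$-subset $S$ of $A$. Soundness is Lemma~\ref{lem:sound} with $w=1$, which applies by \eqref{eq:dlarge} and Lemma~\ref{lem:frame}(a).

For completeness, let $M\subseteq T$ be an exact cover, and define $S_0$ as in the proof of Lemma~\ref{lem:main}. For $j\in J_d$ we claim that
\[
\sum_{e\in M_0}[u_e]^j-\sum_{a\in S_0}[a]^j\ \in\ \sum_{i=1}^3[\omega_i]^j\cO_\E.
\]
If $j$ is special, the terms of $M_0$ and $M$ cancel by \eqref{eq:special}, and only fillers remain. Otherwise the right side is all of $\cO_\F$, by Lemma~\ref{lem:frame}(c) and Nakayama's lemma. Write the left side as $\sum_i[\omega_i]^jz_{i,j}$ with $z_{i,j}\in\cO_\E$. By universality and Fact~\ref{fact:witt} for $\E$, there are transversals $B_i$ with $\sum_{b\in B_i}[b]^j\equiv z_{i,j}\pmod{p^{\ell_j}}$ for all $j\in J_d$. The set $S=S_0\cup\bigcup_i\omega_iB_i$ has size $k$, and Fact~\ref{fact:witt} for $\F$ gives $P_S\equiv\tau$.
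\end{proof}

\subsection{Larger gaps under quasipolynomial-time reductions}

We pull the instance back along a power map, a familiar device in constructions of large lists (see, for example, \cite{Kam}). Lemma~\ref{lem:sound} shows that this preserves soundness.

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
Take the instance above with $\varepsilon=1/2$ and $d=\lfloor cN/\log^3N\rfloor$. By padding the matching instance we may assume that $\rho N$ is an integer. Let $Y=(\log N)^{4/\delta}$. The product of the primes in $[Y,2Y]$ is $2^{\Omega(Y)}>q$, so one of them, say $\nu\ge5$, does not divide $q-1$. Put
\[
w=\frac{q^\nu-1}{q-1},\qquad\E'=\F_{q^{2\nu}},\qquad\F'=\F_{q^{6\nu}}.
\]
Modulo a common prime factor of $w$ and $q^6-1$, the order of $q$ would divide $\gcd(\nu,6)=1$. That prime would then divide both $\nu$ and $q-1$, which is impossible. So $w$ has an inverse $w'$ modulo $q^6-1$. Also $\mu_w\subseteq\E'$ and $\E'\cap\F=\E$.

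The new instance has evaluation set $A'=\{b\in\F':b^w\in A\}=\{\zeta a^{w'}:\zeta\in\mu_w,\ a\in A\}$. Its length is $N'=wN$, its dimension is $wK$, its gap is $wd$, and its target is $\tau(t^w)$. If $S\subseteq A$ solves the old instance, then its preimage $S'$ has size $wk$ and $P_{S'}(t)=P_S(t^w)$, so $S'$ solves the new one. Conversely, apply Lemma~\ref{lem:sound} to $\F'/\E'$, with $\theta^{w'}$, $\omega_i^{w'}$ and $wd$ in place of $\theta$, $\omega_i$ and $d$. Its hypotheses hold by \eqref{eq:dlarge} and because $(\theta^{w'})^{Rw}=\theta^R\notin\E'$. So a solution of the new instance yields an exact cover.

We have $|\F'|\le w^8\le N'^8$, and $N'$ is quasipolynomial in $n$. Finally, $\log N'\ge\nu$, so $(\log N')^\delta\ge\log^4N\ge N/d$ for large $n$. Thus $wd\ge N'/(\log N')^\delta$.
\end{proof}

\section{An Algorithm for Larger Gaps}\label{sec:algo}

We prove Theorem~\ref{thm:algo}. The interpolation with hidden derivatives is due to Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ}, and we follow the exposition in \cite{HKS}. The power series step is Kopparty's \cite{Kop}. The use of algebraic geometry to remove the dependence on the field size follows Jeronimo \cite{Jer}. The proof is included because we need a bound that holds when $d/N$ tends to zero.

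Notation in this section is local. We may assume that $k=K+d\le N$. Put
\[
H=\lceil4N/d\rceil,\qquad L=\lceil e^{H-1}\rceil,\qquad D=L-1,\qquad m=LH.
\]
If $K\le m$, we interpolate through every $K$-subset of $A$, using $N^{m+O(1)}$ operations. So assume that $K>m$. Write $f^{[j]}$ for the Hasse derivatives of $f$, and $Q[f]=Q(X,f^{[0]},\dots,f^{[D]})$. Give $X$ weight $1$ and each $Y_j$ weight $K$.

\begin{lemma}\label{lem:interp}
With $N^{O(L)}$ operations one can find a nonzero $Q\in\F[X,Y_0,\dots,Y_D]$ of weighted degree less than $mk$ such that $Q[f]=0$ whenever $\deg f<K$ and $f$ agrees with $y$ on $k$ points.
\end{lemma}

\begin{proof}
For each $a\in A$, impose the linear conditions
\begin{equation}\label{eq:cond}
Q\Big(a+T,\ y_a-\sum_{j=1}^D(-T)^jY_j+T^LZ,\ Y_1,\dots,Y_D\Big)\equiv0\pmod{T^m}.
\end{equation}
We have $f(a)=\sum_j(-T)^jf^{[j]}(a+T)$. So if $f(a)=y_a$, then \eqref{eq:cond} makes $Q[f]$ vanish to order $m$ at $a$. Since $\deg Q[f]<mk$, agreement on $k$ points forces $Q[f]=0$. The linear system has size $N^{O(L)}$, and it remains to show that it has a nonzero solution.

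For $b\in\Z_{\ge0}^D$ put $|b|=\sum_jb_j$ and $\mathrm{wt}(b)=\sum_jjb_j$. For an integer $W\ge0$, restrict $Q$ to the monomials $X^{i}Y_0^{b_0}Y_1^{b_1}\cdots Y_D^{b_D}$ with $\mathrm{wt}(b)\le W$. Let $U(W)$ be the number of unknowns and $C(W)$ the number of conditions. Put $z=e^{-1/L}$ and $\Xi=(1-z)^{-1}\sum_bz^{\mathrm{wt}(b)}$. We compare the sums of $z^WU(W)$ and $z^WC(W)$ over $W$.

Each $b$ with $\mathrm{wt}(b)\le W$ gives at least $\max(0,mk-K|b|)^2/(2K)$ unknowns. Under the distribution proportional to $z^{\mathrm{wt}(b)}$, the mean of $|b|$ is $\sum_{j\le D}(e^{j/L}-1)^{-1}\le L(1+\ln D)\le m$. By Jensen's inequality,
\[
\sum_Wz^WU(W)\ge\Xi\,\frac{(md)^2}{2K}\ge8NL^2\,\Xi.
\]
Every monomial that occurs in \eqref{eq:cond} has the form $T^{i+L\ell}Z^\ell Y_1^{b_1}\cdots Y_D^{b_D}$, with $i\ge0$ and $\mathrm{wt}(b)\le W+i$. Only those with $i+L\ell<m$ give conditions. Therefore
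\[
\sum_Wz^WC(W)\le N\,\Xi\sum_{\ell\ge0}\ \sum_{0\le i<m-L\ell}e^{i/L}\le N\,\Xi\sum_{\ell\ge0}Le^{H-\ell}<5NL^2\,\Xi.
\]
So $U(W)>C(W)$ for some $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
The total degree of $Q$ in the $Y_j$ is less than $mk/K<N$, and so less than the characteristic. Put $Q_0=Q$. As long as $Q_s$ involves some $Y_j$, let $Y_r$ be the last one that it involves, and put $Q_{s+1}=\partial Q_s/\partial Y_r\ne0$. After fewer than $N$ steps we reach a nonzero polynomial in $X$ alone. So every solution $f$ has $Q_s[f]=0$ and $Q_{s+1}[f]\ne0$ for some $s$. We try each $s$.

Choose $x\in\overline\F$ with $Q_{s+1}[f](x)\ne0$, and write $f=\sum_{i<K}c_i(X-x)^i$. Put $v=1/Q_{s+1}(x,c_0,\dots,c_r)$. For $1\le\nu<K-r$, the coefficient of $T^\nu$ in $Q_s[f](x+T)$ has the form
\[
\tbinom{r+\nu}{r}\,Q_{s+1}(x,c_0,\dots,c_r)\,c_{r+\nu}+\Psi_\nu(x,c_0,\dots,c_{r+\nu-1}).
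\]
The binomial coefficient is nonzero in $\F$. The polynomial $\Psi_\nu$ has degree less than $N^2$. In each of its monomials, the factors $c_{r+\mu}$ with $\mu\ge1$ have indices $\mu<\nu$ that add up to at most $\nu$. By induction, $c_{r+\nu}$ is a polynomial of degree at most $(2\nu-1)N^2$ in $\xi=(x,c_0,\dots,c_r,v)$, and this polynomial does not depend on $f$.

We can thus compute, with $N^{O(L)}$ operations, a family $f_\xi(X)$ of polynomials of degree less than $K$. Its coefficients are polynomials of degree $N^{O(1)}$ in at most $L+2$ parameters, and for the right $s$ it contains $f$. Conversely, any member that agrees with $y$ on $k\ge K$ points has coefficients in $\F$, by interpolation. So we must decide whether some $\xi$ over $\overline\F$ is a zero of at least $k$ of the $N$ polynomials $g_a(\xi)=f_\xi(a)-y_a$.

Any $N$ polynomials of degree at most $\Delta$ in $n$ variables have at most $\binom{N\Delta+n}{n}$ zero patterns \cite{RBG}. Here this is $N^{O(L)}$. We list the patterns by adding one polynomial at a time and keeping the feasible extensions. A pattern is feasible when the polynomials required to vanish have a common zero with $1-\eta\prod g_a$, where $\eta$ is a new variable and the product is over the polynomials required not to vanish. By the effective Nullstellensatz \cite{Kol}, polynomials of degree at most $\Delta\ge3$ in $n$ variables have no common zero exactly when $1$ is a polynomial combination of them with all terms of degree at most $\Delta^n$. This is a linear system over $\F$ of size $N^{O(L^2)}$. The total cost is $N^{O(L^2)}=N^{2^{O(N/d)}}$.
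\end{proof}

\section{Conclusion}

In characteristic larger than $N$, and assuming that NP has no subexponential-time algorithms, deterministic NP-hardness of Reed-Solomon decoding ends at a gap between the orders $N/\log^3N$ and $N/\log N$. Three questions remain. First, can universal PTE systems of the optimal size $O(d\log|\E|)$ be constructed deterministically? Over the fields used here, this would close the remaining factor $\log^2N$. Second, does Theorem~\ref{thm:main} hold over prime fields? Theorem~\ref{thm:univ}(a) does, but our soundness argument needs a subfield. Third, is decoding NP-hard at a gap $\Omega(N)$ in fixed characteristic? Theorem~\ref{thm:algo} does not apply there, while the bound $s\ge d\log|\E|$ shows that universal systems alone cannot reach such a gap.

\end{document}
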